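\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\er}{\mathsf{e}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Infinite-Slope Cooperation Benefit Is Undecidable for 7-Relay Diamond Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cooperation facilitator (CF) observes what the relays of a diamond network receive and sends them a common message of rate $C_{CF}$. Kosut, Effros, and Langberg asked whether the capacity $C(C_{CF})$ of a given network has infinite slope at $C_{CF}=0$. We show that no algorithm answers this question, even for finite-alphabet networks with seven relays and orthogonal noiseless links to the destination, and even when the exact, rational value of $C(0)$ is supplied. In this form the question is $\Pi^0_2$-complete. It therefore remains undecidable given an oracle that evaluates capacities, with or without cooperation, to any precision. The proof builds networks from local rules on labeled graphs and determines their cooperation benefit up to constant factors. For every computable, nondecreasing, unbounded function, the same construction gives a network whose benefit has infinite slope but exceeds linear growth by a factor no larger than that function.
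\end{abstract}

\section{Introduction}

Networks are usually upgraded a little at a time, and a designer would like to know beforehand which small additions are worth making. The most attractive are those whose benefit is out of all proportion to their size. This paper asks whether such additions can be recognized from a description of the network.

Noorzad, Effros, and Langberg \cite{NEL} found one for the multiple-access channel (MAC). A cooperation facilitator (CF) hears the transmitters and answers them at rate $C_{CF}$, and for a large class of MACs the sum-capacity has infinite slope at $C_{CF}=0$. Kosut, Effros, and Langberg \cite{KEL} carried the model to the diamond network, in which one source reaches one destination through a layer of relays. They showed that the slope can be infinite there too, even when the relays have separate links to the destination. Their Main Question is whether the slope is infinite for a given network. They gave sufficient conditions and identified an obstacle to going further: the capacity without cooperation is rarely known, so an improvement on the best known rate need not be an improvement on capacity \cite[Remark~2]{KEL}.

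Capacities are indeed hard to determine. Li \cite{Li} proved that the solvability of network coding problems is undecidable. K\"uhne and Yashfe \cite{KY} proved the same for approximate representability of matroids by subspaces, and \cite{Bag} proves it for the validity of linear rank and information inequalities. Wydaeghe \cite{Wyd} constructed a Gaussian relay network with noncomputable capacity, and reports a result of Peng that no algorithm approximates the capacity of discrete relay channels. One might still hope that the Main Question becomes tractable once the capacity is known.

We show that it does not. We construct diamond networks with seven relays and orthogonal noiseless links whose capacity without cooperation is an explicit rational number, attained by symbol-by-symbol linear relaying. Deciding whether the slope is infinite for these networks is as hard as deciding whether a program enumerates an infinite set. This is strictly harder than the halting problem, whereas every diamond network capacity can be approximated with an oracle for halting. Recognizing a disproportionate benefit is thus harder than evaluating capacity.

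The networks have many nearly optimal codes. Each corresponds to a finite labeled graph, and loses rate in proportion to the number of vertices at which the graph breaks a local rule. At certain marked vertices the relays have a free choice, which is worthless without a CF and valuable with one. The slope is infinite exactly when marks can outnumber violations by an arbitrarily large factor. The main work is a converse that extracts such a graph from an arbitrary cooperative code, with errors that are \emph{linear} in the rate loss and in $C_{CF}$. It uses the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners, and Tao \cite{GGMT}.

Section~\ref{sec:setup} gives the model and Section~\ref{sec:main} states the undecidability results. Section~\ref{sec:network} constructs the networks and determines their cooperation benefit. Proofs are in the appendices.

\section{Problem Setup}\label{sec:setup}

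\emph{Notation}: We write $[n]=\{1,\ldots,n\}$. Logarithms are to base 2, and $H_2$ is the binary entropy function. Vector spaces and ranks are over the binary field $\F$. For $x\in\F^n$, $|x|$ is its Hamming weight and $D_x$ is the diagonal matrix with diagonal $x$. The commutator of two matrices is $[A,B]=AB+BA$. For subspaces we use the metric
\[
\dist(\cH,\cH')=\dim(\cH+\cH')-\dim(\cH\cap\cH').
\]
We abbreviate $C_{CF}$ to $\delta$.

We use the model of \cite{KEL}. A diamond network with $N$ relays consists of a discrete memoryless broadcast channel from the source to the relays and a discrete memoryless MAC from the relays to the destination. In a code of blocklength $n$ and rate $R$, the source encodes a message that is uniform on $[2^{nR}]$. The CF sees the blocks received by all the relays and computes an index $K\in[2^{n\delta}]$. Each relay maps its own received block and $K$ to a block of MAC inputs, and the destination decodes from the MAC output. The capacity $C(\delta)$ is the supremum of the rates achievable with vanishing average error probability.

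By time-sharing, $C$ is concave. Hence
\begin{equation}\label{eq:slope}
C'(0)=\lim_{\delta\downarrow0}\frac{C(\delta)-C(0)}{\delta}=\sup_{\delta>0}\frac{C(\delta)-C(0)}{\delta}.
\end{equation}

A network is \emph{rational} if its alphabets are finite and its transition probabilities are rational. It has \emph{orthogonal noiseless links} if the MAC output is the list of its inputs. We study the question of \cite{KEL} with the no-cooperation capacity given for free.

\emph{Main question with known capacity:} Given a rational diamond network and a rational number promised to equal $C(0)$, is $C'(0)=\infty$?

A problem is in $\Pi^0_2$ if its positive instances are described by a statement $\forall u\,\exists v\,\varphi$ with $\varphi$ decidable. It is $\Pi^0_2$-complete if, in addition, every such problem reduces to it. For a problem with a promise, the description need only be correct when the promise holds, and reductions must keep the promise. Let $\cW_e$ be the set of integers enumerated by program $e$. Whether $\cW_e$ is infinite is a $\Pi^0_2$-complete problem \cite{Soare}.

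\section{Undecidability of the Main Question}\label{sec:main}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
There is an algorithm that maps each program $e$ to a rational diamond network $\cN_e$, with seven relays and orthogonal noiseless links, and to a rational number $R_e$, such that
\begin{enumerate}
\item $C(0)=R_e$, and $C(\delta)-C(0)=O(\sqrt\delta)$ as $\delta\to0$;
\item $C'(0)=\infty$ if and only if $\cW_e$ is infinite.
\end{enumerate}
The Main Question with known capacity is $\Pi^0_2$-complete.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{corollary}\label{cor:oracle}
No algorithm decides whether $\cN_e$ has infinite slope, even with an oracle that decides whether $C(\delta)>R$ for every rational diamond network and all rational $\delta\ge0$ and $R$. Moreover, neither the set of $e$ for which the slope is infinite nor its complement is computably enumerable.
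\end{corollary}

\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}
Any sufficient condition for infinite slope that can be verified by a finite computation therefore misses some network with infinite slope. The same is true of sufficient conditions for finite slope.
\end{remark}

\begin{remark}
One of the seven relays forwards all that it receives, and acts as a direct link to the destination. The alphabets grow with $e$. We do not settle the question for fewer relays, or in particular for the relay channel with orthogonal receiver components.
\end{remark}

\subsection{Arbitrarily Weak Infinite Slopes}

Perturbing a single-letter bound typically produces a benefit of order $\sqrt\delta$. The next theorem shows that an infinite slope guarantees no computable rate of superlinear growth.

\begin{theorem}\label{thm:weak}
Let $\phi$ be a computable, nondecreasing, unbounded function from the positive integers to themselves. There is a rational diamond network with seven relays and orthogonal noiseless links for which $C'(0)=\infty$ and, for all sufficiently small $\delta>0$,
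\[
C(\delta)-C(0)\le\delta\,\phi(\lceil1/\delta\rceil).
\]
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:weak}.
\end{IEEEproof}

\section{7-Relay Networks from Local Rules}\label{sec:network}

\subsection{Local Rules}

Fix finitely many permutation symbols and set symbols, including a distinguished set symbol $\cM$. A \emph{structure} $\fS$ of size $n$ interprets them as permutations and subsets of the vertex set $[n]$. The vertices in $\cM$ are \emph{marked}. Let $w,w'$ denote words in the permutations and their inverses. A \emph{rule} is a finite list of conditions on a vertex $v$, each of which is either
\begin{enumerate}
\item[(a)] a Boolean combination of statements $w(v)\in A$, where $A$ is a set symbol; or
\item[(b)] an implication $\varphi(v)\Rightarrow w(v)=w'(v)$, where $\varphi$ is of type (a).
\end{enumerate}
We make two requirements. The one-vertex structure with all sets empty must satisfy the rule. Also, $\cM$ must occur just once, as the hypothesis of a condition $v\in\cM\Rightarrow\varphi(v)$ of type (a). Rules are close relatives of tiling constraints and of the subgroup tests of \cite{BCLV}.

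A vertex is \emph{bad} if it violates some condition. Removing marks never creates a bad vertex. Let $\mu(\fS)$ and $\beta(\fS)$ be the fractions of marked and of bad vertices, and define
\begin{equation}\label{eq:g}
g(\delta)=\sup_{\fS}\Big\{\sqrt{\delta\,\mu(\fS)}-\beta(\fS)\Big\}.
\end{equation}
Taking disjoint unions shows that the closure of the set of pairs $(\mu,\beta)$ is convex. Since $\sqrt{\delta\mu}$ is jointly concave, $g$ is concave. Also $0\le g(\delta)\le\sqrt\delta$, so $g(\delta)/\delta$ is nonincreasing. Optimizing over $\delta$ for each structure gives, for every $L>0$,
\begin{equation}\label{eq:ratio}
g(\delta)\le L\delta\ \ \forall\delta
\iff \mu(\fS)\le4L\,\beta(\fS)\ \ \forall\fS.
\end{equation}

\subsection{The Network of a Rule}

We express a rule first by polynomials and then by subspaces. The passage from matrix equations to subspaces is in the spirit of the von Staudt constructions used in \cite{KY}.

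\emph{Polynomials:} Take noncommuting letters $\xi_1,\ldots,\xi_k$: two letters $\pi,\bar\pi$ for each permutation symbol and one letter $A$ for each set symbol, with $\xi_1=\cM$. The \emph{matrices of a structure} assign to these letters the permutation matrix, its inverse, and the diagonal indicator matrix of the set. Take two further letters $\mathsf a,\mathsf b$. Let $q_1,\ldots,q_s$ list the following polynomials over $\F$:
\begin{enumerate}
\item[(P1)] $\pi\bar\pi+1$, for each permutation symbol;
\item[(P2)] $[\pi\mathsf a\bar\pi,\mathsf b]$, for each permutation symbol;
\item[(P3)] $[A,\mathsf b]$, for each set symbol;
\item[(P4)] for each condition, a polynomial in the $\xi_l$ whose value at the matrices of a structure has a nonzero column $v$ exactly when $v$ violates the condition.
\end{enumerate}
To obtain (P4), note that $w^{-1}Aw$ is the indicator matrix of the statement $w(v)\in A$. Sums and products then give all Boolean combinations. A condition of type (b) corresponds to $(w+w')\varphi$. We discard zero polynomials. None equals the constant 1, because the one-vertex structure satisfies the rule. Thus each $q_j$ has a monomial whose leftmost letter is one of the $\xi_l$.

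\emph{Subspaces:} Introduce an index $j$ for each $q_j$. Introduce indices $(j,w,i)$, $0\le i\le|w|$, for each monomial $w=w_{|w|}\cdots w_1$ of $q_j$. Add a dummy index if necessary so that the number of indices is odd, say $h=2d+1$, and identify the indices with $[h]$. Let $m=kh$ and
\[
\cG_0=(\F^h)^{k+1},
\]
with elements written in blocks as $z=(z^{(0)},\ldots,z^{(k)})$.

Identify $\F^h$ with the pairs $(u,u')$ of polynomials in $t$ with $\deg u<d$ and $\deg u'\le d$. We use a standard configuration of four subspaces,
\[
\begin{aligned}
E_1&=\{(u,0)\},&E_2&=\{(0,u')\},\\
E_3&=\{(u,u)\},&E_4&=\{(u,tu)\}.
\end{aligned}
\]
A linear map preserving all four is a scalar. Indeed, it has the form $(\alpha,\alpha')$ with $\alpha'(u)=\alpha(u)$ and $\alpha'(tu)=t\alpha(u)$. Hence $\alpha'(t^i)=t^i\alpha'(1)$ for $i\le d$, and the case $i=d$ forces $\alpha'(1)$ to be constant. Let $\cG_j=E_j^{k+1}$ for $j\in[4]$.

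For bits $a,b$, define $\cG_5(a,b)\subseteq\cG_0$ by setting the dummy coordinate of $z^{(0)}$, if there is one, to zero, and by
\begin{align}
z^{(0)}_{j,w,0}&=z^{(0)}_j,\label{eq:chain0}\\
z^{(0)}_{j,w,i}&=\begin{cases}
z^{(l)}_{j,w,i-1},&w_i=\xi_l,\\
a\,z^{(0)}_{j,w,i-1},&w_i=\mathsf a,\\
b\,z^{(0)}_{j,w,i-1},&w_i=\mathsf b,
\end{cases}\label{eq:chain1}\\
0&=\textstyle\sum_w z^{(0)}_{j,w,|w|}.\label{eq:chain2}
\end{align}
These $h$ equations are independent. Equations \eqref{eq:chain0}--\eqref{eq:chain1} eliminate their left-hand sides one after another. The $j$th equation \eqref{eq:chain2} then contains a coordinate $z^{(l)}_{j,w,|w|-1}$, $l\ge1$, that occurs in none of the others. So $\dim\cG_5(a,b)=m$.

Set $h_0=h$, $h_j=\dim E_j$ for $j\in[4]$, and $h_5=s$.

\emph{Channel:} Let $\rho\in(0,1/2)$. The input is $(X,X')\in\F^m\times\F$. At each use, the channel draws fair bits $S=(S_a,S_b)$ and a selector $T\in\{0,1,\er\}$ with probabilities $\rho,\rho,1-2\rho$, all independent. Given these, it draws independent noise vectors $Z_0,\ldots,Z_5$, with $Z_j$ uniform on $\cG_j$ and $\cG_5=\cG_5(S_a,S_b)$. Let $Z=Z_0+\cdots+Z_5$, and define two noise bits
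\[
N_t=(Z_0)^{(1)}_1+t\,(Z_0)^{(0)}_1,\qquad t\in\{0,1\}.
\]
The relays are numbered $0,\ldots,6$.
\begin{itemize}
\item Relay $j\le4$ observes $Z_j$.
\item Relay 5 observes $(S,Z_5)$.
\item Relay 6 observes $S$, $T$, and $(0,X)+Z$. If $T\ne\er$, it also observes $X'+N_T$.
\end{itemize}
Relay $j\le5$ has a noiseless link of $C_j=\dim\cG_j-h_j$ bits per use. Relay 6 has a link of $h+m+5$ bits, enough to forward its whole observation.

Relays that observe additive noise appear in \cite{ARY}, and our relays describe the noise by common linear maps as in \cite{KM}. The random choice of which bit pads $X'$ is adapted from the 3-relay example of \cite{KEL}.

\begin{theorem}\label{thm:embed}
From any rule one can compute a rational $\rho$ for which the network above has $C(0)=m+\rho$ and, for $0\le\delta\le1$,
\[
\kappa_1\big(\delta+g(\delta)\big)\le C(\delta)-C(0)\le\kappa_2\big(\delta+g(\delta)\big).
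\]
The constants $\kappa_1,\kappa_2>0$ depend only on the rule.
\end{theorem}

\begin{IEEEproof}
See Appendices~\ref{app:ach}--\ref{app:conv}.
\end{IEEEproof}

\subsection{Example Rules}

\begin{example}
If the rule allows every vertex to be marked, then $g(\delta)=\sqrt\delta$, and the benefit is $\Theta(\sqrt\delta)$. If it allows none, then $\mu\le\beta$, and the benefit is $\Theta(\delta)$.
\end{example}

Further rules come from counter machines \cite{Minsky}. Such a machine has finitely many states and transitions, and $\nu\ge1$ counters holding nonnegative integers. A transition $f$ has a source state and a target state, may require some counters to be zero, and adds $\Delta_i(f)\in\{-1,0,1\}$ to counter $i$. Some transitions are marked. A \emph{run} is a sequence of consecutive legal transitions starting from \emph{any} configuration. We call a machine \emph{progressive} if no run that returns to its starting configuration contains a marked transition.

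\begin{lemma}\label{lem:machine}
From a progressive counter machine one can compute a rule with the following properties.
\begin{enumerate}
\item Suppose a run has length $\ell\ge1$, counters at most $c_{\max}$, and $\lambda$ marked transitions. Then there is a structure of size $\ell(c_{\max}+2)$ with $\lambda$ marks and at most one bad vertex.
\item Suppose a structure has size $n$ and $b$ bad vertices. Then there are at most $(\nu+1)b$ runs, of total length at most $n$, that together contain at least $|\cM|-(\nu+1)b$ marked transitions.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:machine}.
\end{IEEEproof}

\begin{example}
Consider a machine whose loop empties a counter $c$ into a second counter, moves the contents back while doubling them, and ends with a marked transition that increments $c$. After the $j$th marked transition of any run, $c\ge2^{j-1}$, and the next pass takes at least that many steps. So the machine is progressive, and a run of length $\ell$ has at most $2+\log\ell$ marked transitions.

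Part 2 of Lemma~\ref{lem:machine} and Jensen's inequality give $\mu=O(\beta\log(2/\beta))$. Treating $\beta\le\delta$ and $\beta>\delta$ separately in \eqref{eq:g} gives $g(\delta)=O(\delta\log(2/\delta))$. Part 1 gives structures of size $n=O(4^\lambda)$ with $\lambda$ marks and at most one bad vertex. These show that $g(\delta)\ge\lambda\delta/4$ at $\delta=4/(\lambda n)$, and hence at all smaller $\delta$. The benefit of cooperation is therefore $\Theta(\delta\log(1/\delta))$.
\end{example}

\appendices

\section{Proof of Theorem~\ref{thm:embed}: Achievability}\label{app:ach}

In Appendices~\ref{app:ach}--\ref{app:conv}, channel variables denote blocks of length $n$, and $\cG_5^n=\prod_i\cG_5(S_{a,i},S_{b,i})$. Each coordinate $z^{(l)}_\iota$ of $z\in\cG_0^n$ is now a vector in $\F^n$. For a tuple $\Xi=(\Xi_1,\ldots,\Xi_k)$ of $n\times n$ matrices, let
\[
\cH(\Xi)=\{z\in\cG_0^n: z^{(l)}_\iota=\Xi_lz^{(0)}_\iota\text{ for all }l\in[k],\iota\in[h]\}.
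\]
Then $\dim(\cH(\Xi)\cap\cG_j^n)=h_jn$ for $j\le4$. On $\cH(\Xi)$, equations \eqref{eq:chain0}--\eqref{eq:chain1} apply the letters of each monomial in turn to $z^{(0)}_j$. Equation \eqref{eq:chain2} then says that the value of $q_j$ annihilates $z^{(0)}_j$. Therefore
\begin{equation}\label{eq:dim5}
\dim(\cH(\Xi)\cap\cG_5^n)=sn-\sum_{j=1}^s\rk q_j(\Xi,D_{S_a},D_{S_b}).
\end{equation}

We write $\cH(\fS)$ when $\Xi$ consists of the matrices of a structure $\fS$. Let $\chi\in\F^n$ be the indicator of its marked set. As a linear function on $\cH(\fS)$, the bit $N_t$ at time $i$ is
\begin{equation}\label{eq:selector}
N_{t,i}=(\chi_i+t)\,z^{(0)}_{1,i}.
\end{equation}
Throughout, let $\zeta_i=1(T_i=1)-1(T_i=0)$.

\emph{Relay coding:} Fix a structure $\fS$ of size $n$, with parameters $\mu,\beta$, and let $\cH=\cH(\fS)$. Relay $j\le4$ sends $Z_j$ modulo $\cH\cap\cG_j^n$, using $nC_j$ bits. The polynomials (P1)--(P3) vanish at the structure, and each polynomial (P4) has rank at most $\beta n$. By \eqref{eq:dim5}, Relay 5 can enlarge $\cH\cap\cG_5^n$ by at most $s\beta n$ dimensions to a subspace $\cH_5\subseteq\cG_5^n$ of dimension $sn$. It does so in a way determined by $S$ and $\fS$, and sends $Z_5$ modulo $\cH_5$. Relay 6 forwards its observation.

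\emph{Decoding:} The destination learns $Z$, and hence $(0,X)$, modulo $\cH+\cH_5$. Since $\cH$ contains no nonzero vector with $z^{(0)}=0$, at most $2^{s\beta n}$ candidates for $X$ remain. By \eqref{eq:selector}, the destination also learns $X'_i$ whenever $T_i=\chi_i$. With uniform inputs, the mutual information across one block is at least
\begin{equation}\label{eq:block}
n(m+\rho-s\beta)+\E\sum_{i\in\cM}\zeta_i.
\end{equation}
An outer code over independent blocks achieves this many bits per block. The one-vertex structure gives $C(0)\ge m+\rho$.

\emph{A linear benefit:} With the one-vertex structure and $\delta=1$, let the CF send $N_1$, which Relay 6 cancels when $T=1$. Then $C(1)\ge m+2\rho$. By concavity,
\begin{equation}\label{eq:linear}
C(\delta)\ge m+\rho+\rho\delta,\qquad0\le\delta\le1.
\end{equation}

\emph{The benefit of marks:} Let $0<\delta\le\mu$ and $\ell=\lceil\mu/\delta\rceil\le2\mu/\delta$. Take $\ell$ disjoint copies of $\fS$ and split their marks into groups of size $\ell$. For each group, the CF computes the sum $\Theta$ of the $\zeta_i$ in the group. It sends one bit, telling the relays to keep these marks if $\Theta>0$ and to remove them otherwise. This uses rate $\mu/\ell\le\delta$ and creates no bad vertex. The destination recomputes the bits from $T$, so \eqref{eq:block} holds with $\cM$ the set of retained marks.

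We have $\E\Theta^2=2\rho\ell$ and $\E\Theta^4\le3\ell^2$. By symmetry and H\"older's inequality,
\[
\E\max\{\Theta,0\}\ge\frac{(\E\Theta^2)^{3/2}}{2(\E\Theta^4)^{1/2}}\ge\sqrt{2\rho^3\ell/3}.
\]
There are $\mu/\ell$ groups per channel use, so
\[
C(\delta)\ge m+\rho+\tfrac12\rho^{3/2}\sqrt{\delta\mu}-s\beta.
\]
For $\mu<\delta\le1$ the same inequality follows from \eqref{eq:linear}. Taking the supremum over structures gives
\[
C(\delta)-m-\rho\ge s\,g\Big(\frac{\rho^3\delta}{4s^2}\Big)\ge\frac{\rho^3}{4s}\,g(\delta).
\]
Together with \eqref{eq:linear}, this is the lower bound of the theorem, once Appendix~\ref{app:conv} shows that $C(0)\le m+\rho$.

\section{Lemmas for the Converse}\label{app:lemmas}

In this appendix and the next, constants in $O(\cdot)$ are computable from the rule. They do not depend on $n$, $\delta$, $\rho$, or the code.

\begin{lemma}\label{lem:pfr}
Let $A,B$ be jointly distributed on a finite binary vector space, and let
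\[
\gamma=3I(A;B)+2H(A+B)-H(A)-H(B).
\]
There is a subspace $\cH$, depending on the value of $A+B$, such that
\[
H(A\bmod\cH|A+B)\le12\gamma,\quad \E\dim\cH\le H(A)+12\gamma.
\]
\end{lemma}

\begin{IEEEproof}
The entropic Ruzsa distance is $d[A;B]=H(\tilde A+\tilde B)-\frac12H(A)-\frac12H(B)$, where $\tilde A,\tilde B$ are independent copies. We use two results from \cite{GGMT}. The first is the entropic Balog--Szemer\'edi--Gowers lemma (Lemma~A.2 there). It states that the average over $\sigma\sim A+B$ of
\[
d[(A|A+B=\sigma);(B|A+B=\sigma)]
\]
is at most $\gamma$. The second (Theorem~1.8 there) states that for any $A',B'$ on a finite binary vector space, there is a subspace $\cH$ with $d[A';U_\cH]\le6d[A';B']$, where $U_\cH$ is uniform on $\cH$.

Apply the second result for each $\sigma$. We have
\[
2d[A';U_\cH]=2H(A'\bmod\cH)+\dim\cH-H(A')
\]
and $H(A')\le H(A'\bmod\cH)+\dim\cH$. So both $H(A'\bmod\cH)$ and $\dim\cH-H(A')$ are at most $2d[A';U_\cH]$. Now average over $\sigma$.
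\end{IEEEproof}

The next lemma rounds matrices to a structure. It allows the test vectors to be nonuniform, because the CF can correlate the relays' behavior with $S$.

\begin{lemma}\label{lem:round}
Let $\Xi$ be a tuple of $n\times n$ matrices, let $a,b$ be any jointly distributed vectors in $\F^n$, and let
\[
r=\E\sum_j\rk q_j(\Xi,D_a,D_b)+2n-H(a,b).
\]
There is a structure of size $n$, with $O(r)$ bad vertices, whose matrices differ from those of $\Xi$ by rank $O(r)$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: from random vectors to all vectors.} Suppose that $\psi:\F^n\to[0,\infty)$ is subadditive and $\psi(x)\le2|x|$. We claim that for any random vector $a$,
\begin{equation}\label{eq:semi}
\max_x\psi(x)\le3\E\psi(a)+78\big(n-H(a)\big).
\end{equation}
Fix $x$. Generate three copies of $a$ one coordinate at a time, each with its correct conditional distribution given its own past. If all three conditional probabilities at coordinate $i$ lie in $[1/3,2/3]$, couple the three bits so that their sum is $x_i$. This is possible because the convex hull of $000,011,101,110$ contains $[1/3,2/3]^3$, and so does that of their complements.

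Since $1-H_2(1/3)>1/13$, each copy has on average at most $13(n-H(a))$ coordinates whose conditional probability is outside the interval. The sum of the copies thus differs from $x$ in at most $39(n-H(a))$ coordinates on average. Subadditivity gives \eqref{eq:semi}.

Let $A$ be the matrix in $\Xi$ of a set symbol, and $P,\bar P$ those of a permutation symbol. Applying \eqref{eq:semi} to (P3) gives $\rk[A,D_y]=O(r)$ for all $y$. The function $\psi(x,y)=\rk[PD_x\bar P,D_y]$ satisfies the hypotheses in each variable. Apply \eqref{eq:semi} in $y$ conditionally on $a$, and then apply it to $\max_y\psi(\cdot,y)$. This gives $\psi(x,y)=O(r)$ for all $x,y$.

By (P1), we can change $P$ by rank $O(r)$ to make it invertible, and its inverse then differs from $\bar P$ by rank $O(r)$. We may therefore assume that $\bar P=P^{-1}$.

\emph{Step 2: diagonal matrices.} We claim that if $\rk[B,D_y]\le r_0$ for all $y$, then $B$ differs from a diagonal matrix by rank at most $3r_0$. This is a standard Schur complement argument. Choose a largest invertible submatrix $B_{I,J}$ with $I\cap J=\emptyset$. It is a submatrix of $[B,D_y]$ when $y$ is the indicator of $I$, so $|I|\le r_0$. By maximality, the matrix
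\[
B+B_{[n],J}\,B_{I,J}^{-1}\,B_{I,[n]}
\]
vanishes at $(i,j)$ for all distinct $i,j\notin I\cup J$. It also vanishes on rows $I$ and columns $J$. Its nonzero off-diagonal entries are thus confined to rows $J$ and columns $I$, which proves the claim. In particular, the matrix of each set symbol is within rank $O(r)$ of a diagonal matrix.

\emph{Step 3: permutation matrices.} By Step 2, for each $x$ there is $\sigma(x)\in\F^n$ with $\rk(PD_xP^{-1}+D_{\sigma(x)})=O(r)$. Hence
\[
|\sigma(x)+\sigma(x')+\sigma(x+x')|=O(r)\quad\text{for all }x,x'.
\]
A Boolean function that fails to be additive on a fraction $\alpha$ of pairs differs from some linear function on a fraction at most $\alpha$ of inputs \cite{BCHKS}. Applying this to each coordinate of $\sigma$ gives a matrix $\Lambda$ with $\E|\sigma(x)+\Lambda x|=O(r)$ for uniform $x$. Thus
\begin{equation}\label{eq:Lambda}
\rk(PD_xP^{-1}+D_{\Lambda x})=O(r)
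\end{equation}
on average. The matrix in \eqref{eq:Lambda} is linear in $x$, and every $x$ is a sum of two uniform vectors. So \eqref{eq:Lambda} holds for all $x$. In particular, $|\Lambda x|$ and $|x|$ always differ by $O(r)$.

Let $n_0,n_1,n_2$ count the rows of $\Lambda$ of weight 0, of weight 1, and of weight at least 2. Averaging over uniform $x$ gives $n_0=O(r)$. Averaging over i.i.d.\ Bernoulli$(1/4)$ vectors gives
\[
\tfrac14n_1+\tfrac38n_2\le\tfrac14n+O(r),
\]
so $n_2=O(r)$. Replace these $n_2$ rows by zero, which preserves \eqref{eq:Lambda}. Taking $x$ to be the indicator of the zero columns now shows that there are $O(r)$ of them. Choose one entry 1 in each nonzero column. These entries lie in distinct rows, so they extend to a permutation matrix $\Pi$ that agrees with $\Lambda$ in all but $O(r)$ rows.

Since $D_{\Pi x}=\Pi D_x\Pi^{-1}$, we obtain $\rk[\Pi^{-1}P,D_x]=O(r)$ for all $x$. By Step 2, $\Pi^{-1}P$ is within rank $O(r)$ of a diagonal matrix. Being invertible, it is then within rank $O(r)$ of the identity. So $P$ and $P^{-1}$ are within rank $O(r)$ of $\Pi$ and $\Pi^{-1}$.

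\emph{Step 4: bad vertices.} Steps 2 and 3 define a structure. At its matrices each polynomial (P4) has rank $O(r)$, since each argument has changed by rank $O(r)$. The value of the polynomial is a sum of at most $h$ partial permutation matrices, so its rows have weight at most $h$. Every nonzero column meets the support of a basis chosen from the rows. Hence there are $O(r)$ nonzero columns, and $O(r)$ bad vertices.
\end{IEEEproof}

We will twice use the Donsker--Varadhan inequality, in the form
\begin{equation}\label{eq:DV}
\E\,\varphi(T,Y)\le I(T;Y)+\E\log\E_{\tilde T}\,2^{\varphi(\tilde T,Y)},
\end{equation}
where $\tilde T$ is an independent copy of $T$.

\begin{lemma}\label{lem:sample}
Let the selector sequence $T$ be jointly distributed with $U\in\F^n$ and a variable $\Omega$. Let $\cA\subseteq\{i:T_i\ne\er\}$ be a function of $(\Omega,T)$. Then
\[
H(U_\cA|\Omega,T)\ge\E|\cA|-8\rho\big(n-H(U|\Omega)\big)-5I(T;U,\Omega).
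\]
\end{lemma}

\begin{IEEEproof}
Let $p_i=P(U_i=1|U^{i-1},\Omega,T)$, $\bar p_i=P(U_i=1|U^{i-1},\Omega)$, and $\alpha_i=(2\bar p_i-1)^2$. The chain rule and the bound $1-H_2(p)\le(2p-1)^2$ give
\[
\E|\cA|-H(U_\cA|\Omega,T)\le8\,\E\sum_i(p_i-\bar p_i)^2+2\,\E\!\sum_{i:T_i\ne\er}\!\alpha_i.
\]
By Pinsker's inequality, the first term is at most $3I(U;T|\Omega)$, and $\E\sum_i\alpha_i\le2\ln2\,(n-H(U|\Omega))$. Since $2^\alpha\le1+\alpha$ on $[0,1]$, \eqref{eq:DV} gives
\begin{align*}
\E\sum_{i:T_i\ne\er}\alpha_i&\le I(T;U,\Omega)+\E\sum_i\log(1+2\rho\alpha_i)\\
&\le I(T;U,\Omega)+4\rho\big(n-H(U|\Omega)\big).
\end{align*}
Combining these bounds proves the lemma.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:embed}: Converse}\label{app:conv}

Fix any code of blocklength $n$. The only property of the CF that we use is $H(K)\le n\delta$. In particular, if $A$ and $B$ are independent, then
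\begin{equation}\label{eq:K}
I(A;B|K)\le I(A;B,K)\le n\delta.
\end{equation}
Let $J=(J_0,\ldots,J_5)$ be the messages of Relays $0,\ldots,5$, and let $V=(K,J,S,T)$. Write $Z=(Z^{(0)},Z^{(+)})$, where $Z^{(+)}$ consists of blocks $1,\ldots,k$. Let $N_T$ list the bits $N_{T_i,i}$ with $T_i\ne\er$. Define $\epsilon$ and $\eta$ by
\[
n\epsilon=H(Z^{(+)}|Z^{(0)},V),\qquad\eta=n(\epsilon+\delta).
\]

\emph{Step 1: reduction to the noise.} Let $\bar X=(X,X')$ and $V'=(V,Z^{(0)})$. The destination's observation is a function of $V'$ and $\tilde Y$, where $\tilde Y$ consists of $X+Z^{(+)}$ and the unerased bits $X'_i+N_{T_i,i}$. So its mutual information $I_n$ with the input satisfies
\begin{align}
I_n&\le I(\bar X;V')+H(\tilde Y|V')-H(Z^{(+)},N_T|V',\bar X)\nonumber\\
&=I(\bar X;V,Z,N_T)+H(\tilde Y|V')-H(Z^{(+)},N_T|V')\nonumber\\
&\le n\delta+n(m+2\rho)-n\epsilon-H(N_T|Z,V).\label{eq:rate}
\end{align}
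Here we used \eqref{eq:K}, since $(V,Z,N_T)$ is a function of $K$ and of variables independent of $\bar X$.

Let $Z_{-j}$ list the five noise vectors other than $Z_j$. Let $Z_{12}=Z_1+Z_2$. Since $\cG_1\oplus\cG_2=\cG_0$, this sum determines $Z_1$ and $Z_2$, and is uniform on $\cG_0^n$. We have
\begin{align}
H(Z|V)&\le hn+n\epsilon,\label{eq:up}\\
H(Z_j|V,Z_{-j})&\ge h_jn-\eta,\label{eq:low1}\\
H(Z_0,Z_{12}|V,Z_3,Z_4,Z_5)&\ge2hn-\eta.\label{eq:low2}
\end{align}
The first bound follows from the definition of $\epsilon$. For the second, $Z_j$ has entropy $(h_j+C_j)n$ given $(S,T,Z_{-j})$, and these variables together with $(K,J_j)$ determine $V$. The third follows in the same way, since $C_0=C_1+C_2=m$.

\emph{Step 2: a subspace.} Let $W_0=(K,J_0,J_1,J_2)$ and $\Sigma=Z_0+Z_{12}$. Given $K$, the message $J_0$ is a function of $Z_0$, and $(J_1,J_2)$ is a function of $Z_{12}$. By \eqref{eq:K} and \eqref{eq:up},
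\begin{align}
I(Z_0;Z_{12}|W_0)&\le I(Z_0;Z_{12}|K)\le\eta,\label{eq:ind}\\
H(\Sigma|W_0)&\le H(\Sigma|W_0,S,T,Z_3,Z_4,Z_5)+n\delta\nonumber\\
&\le hn+\eta.\label{eq:sum}
\end{align}
These give $H(Z_0|W_0)\le H(Z_0|W_0,Z_{12})+\eta\le hn+2\eta$. By \eqref{eq:low2} and \eqref{eq:sum}, $H(Z_0|W_0,\Sigma)\ge hn-2\eta$. Thus
\begin{equation}\label{eq:cheap}
I(Z_0;\Sigma|W_0)\le4\eta.
\end{equation}
Apply Lemma~\ref{lem:pfr} to $(Z_0,Z_{12})$ conditionally on each value of $W_0$. By \eqref{eq:low2}--\eqref{eq:sum}, the average of $\gamma$ is at most $6\eta$. We obtain a subspace for each value of $(W_0,\Sigma)$.

Conditioning on $\Sigma$ would reveal too much about $Z$, so we use a copy, as in \cite{ZY}. Draw $\Sigma^*$ from the conditional distribution of $\Sigma$ given $(W_0,Z_0)$, conditionally independently of everything else. Let $W=(W_0,\Sigma^*)$, and let $\cH$ be the subspace assigned to $W$. As $(W,Z_0)$ has the distribution of $(W_0,\Sigma,Z_0)$,
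\begin{equation}\label{eq:H}
H(Z_0\bmod\cH|W)=O(\eta),\quad\E\dim\cH\le hn+O(\eta).
\end{equation}
Let $V^*=(V,\Sigma^*)$. By \eqref{eq:cheap}, given $W_0$, the copy has mutual information at most $4\eta$ with all the original variables together. Hence \eqref{eq:low1} and \eqref{eq:low2} hold for $V^*$, with $5\eta$ in place of $\eta$. Also,
\begin{equation}\label{eq:SW}
I(S;W)\le I(S;K,Z_0,Z_1,Z_2)\le\eta.
\end{equation}

\emph{Step 3: alignment of the other relays.} Since $(V^*,Z_{-0},Z_0\bmod\cH)$ determines $Z\bmod\cH$,
\begin{align*}
H(Z|V^*,Z\bmod\cH)&\ge H(Z_0|V^*,Z_{-0},Z_0\bmod\cH)\\
&\ge hn-O(\eta).
\end{align*}
With \eqref{eq:up}, this gives $H(Z\bmod\cH|V^*)=O(\eta)$. Given $(V^*,Z_{-j},Z\bmod\cH)$, the vector $Z_j$ lies in a known coset of $\cH\cap\cG_j^n$. So \eqref{eq:low1} implies
\begin{equation}\label{eq:align}
\E\dim(\cH\cap\cG_j^n)\ge h_jn-O(\eta),\qquad j\in[5].
\end{equation}

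Let $\cH^{(0)}$ be the projection of $\cH$ onto block 0. Describe $Z_0$ by giving its coset modulo $\cH$, then its block 0, and then its other blocks. This shows that
\[
H(Z_0|V^*,Z_{-0})\le O(\eta)+\E\dim\cH^{(0)}+n\epsilon,
\]
so $\E\dim\cH^{(0)}\ge hn-O(\eta)$.

\emph{Step 4: matrices.} Choose a subspace of $\cH$ that projects bijectively onto $\cH^{(0)}$, and extend it to a graph
\[
\Gamma=\{(u,\Phi_1u,\ldots,\Phi_ku):u\in\F^{hn}\}.
\]
By \eqref{eq:H} and Step 3,
\[
\E\dist(\cH,\Gamma)\le\E\big[\dim\cH+hn-2\dim\cH^{(0)}\big]=O(\eta).
\]
Replacing one subspace by another changes the dimension of any intersection by at most their distance. So \eqref{eq:align} holds for $\Gamma$.

For $j\in[4]$, the map $E_j^n\to(\F^h/E_j)^n$ induced by $\Phi_l$ has rank at most $h_jn-\dim(\Gamma\cap\cG_j^n)$. Its expected rank is therefore $O(\eta)$. Regard $\Phi_l$ as an $h\times h$ array of $n\times n$ blocks, and let $\Xi_l$ be its $(1,1)$ block.

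For an $h\times h$ binary matrix $B$, the four induced maps $E_j\to\F^h/E_j$ vanish only if $B$ is a scalar. Hence each entry of $B+B_{11}I$ is a fixed linear combination of the entries of those maps. The same identities hold for block matrices, so $\E\rk(\Phi_l+I\otimes\Xi_l)=O(\eta)$. It follows that $\E\dist(\cH,\cH(\Xi))=O(\eta)$. Now \eqref{eq:align} with $j=5$ and \eqref{eq:dim5} give
\[
\E\sum_j\rk q_j(\Xi,D_{S_a},D_{S_b})=O(\eta).
\]

\emph{Step 5: a structure.} The tuple $\Xi$ is a function of $W$. Apply Lemma~\ref{lem:round} for each value of $W$, using the conditional distribution of $S$, and average using \eqref{eq:SW}. We obtain a structure $\fS$, a function of $W$, with
\[
n\,\E\beta(\fS)=O(\eta),\qquad\E\dist(\cH,\cH(\fS))=O(\eta).
\]
By \eqref{eq:H}, it follows that $H(Z_0\bmod\cH(\fS)|W)=O(\eta)$. Write $\bar\mu=\E\mu(\fS)$ and $\bar\beta=\E\beta(\fS)$.

\emph{Step 6: the selected noise bits.} Let $\chi$ indicate the marks of $\fS$, and let $U_i=N_{1+\chi_i,i}$. By \eqref{eq:selector}, the linear map $Z_0\mapsto U$ sends $\cH(\fS)$ onto $\F^n$. So $(W,U,Z_0\bmod\cH(\fS))$ leaves at most $2^{(h-1)n}$ possibilities for $Z_0$. On the other hand, \eqref{eq:up} and \eqref{eq:low2} give
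\begin{align*}
H(Z_0|V^*,Z)&\ge H(Z_0,Z_{12}|V^*,Z_3,Z_4,Z_5)-H(Z|V^*)\\
&\ge hn-O(\eta).
\end{align*}
Hence $H(U|V^*,Z)\ge n-O(\eta)$.

Let $\Omega=(K,J,S,\Sigma^*,Z)$, so that $(\Omega,T)$ is equivalent to $(V^*,Z)$. We have shown that there is an integer $\kappa\ge1$, computable from the rule and independent of $\rho$, such that
\begin{equation}\label{eq:kappa}
n-H(U|\Omega)\le\kappa\eta,\qquad n\bar\beta\le\kappa\eta.
\end{equation}
Relays $0,\ldots,5$ do not observe $T$, and $\Sigma^*$ is generated from $(W_0,Z_0)$. Therefore
\[
I(T;U,\Omega)\le I(T;K,S,Z_0,\ldots,Z_5)\le n\delta.
\]

Let $\cA=\{i:T_i=1+\chi_i\}$, the addition being in $\F$. Then $\E|\cA|=\rho n-\E\sum_{i\in\cM}\zeta_i$. The set $\cM$ is a function of $\Omega$. For every $\theta>0$, \eqref{eq:DV} and Hoeffding's lemma give
\[
\theta\,\E\sum_{i\in\cM}\zeta_i\le n\delta+\theta^2n\bar\mu.
\]
Optimizing over $\theta$ yields $\E|\cA|\ge\rho n-2n\sqrt{\delta\bar\mu}$. Given $(\Omega,T)$, the bits $U_\cA$ are among the bits of $N_T$. By Lemma~\ref{lem:sample},
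\begin{equation}\label{eq:NT}
H(N_T|Z,V)\ge\rho n-2n\sqrt{\delta\bar\mu}-8\rho\kappa\eta-5n\delta.
\end{equation}

\emph{Step 7: conclusion.} Choose $\rho=1/(16\kappa)$. Substituting \eqref{eq:NT} into \eqref{eq:rate} and using \eqref{eq:kappa},
\begin{align*}
I_n/n&\le m+\rho+7\delta+2\sqrt{\delta\bar\mu}-\tfrac12(\epsilon+\delta)\\
&\le m+\rho+7\delta+\frac1{2\kappa}\Big(\sqrt{16\kappa^2\delta\bar\mu}-\bar\beta\Big)\\
&\le m+\rho+7\delta+\frac1{2\kappa}\,g(16\kappa^2\delta)\\
&\le m+\rho+7\delta+8\kappa\,g(\delta).
\end{align*}
The third line holds because $(\bar\mu,\bar\beta)$ is a convex combination of pairs $(\mu,\beta)$ of structures. By Fano's inequality, the last line bounds $C(\delta)$. At $\delta=0$ it equals $m+\rho$. This completes the proof.

\section{Proof of Lemma~\ref{lem:machine}}\label{app:machine}

The permutation symbols are $\tau,\sigma,u_1,\ldots,u_\nu$. The set symbols are $\cM$, $B_1,\ldots,B_\nu$, and $Q_f$ for each transition $f$. We write $v\in B_i^*$ for the statement ``$v\in B_i$ and $\sigma(v)\notin B_i$.'' The rule requires the following at each vertex $v$.
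\begin{enumerate}
\item[(R1)] The vertex $v$ lies in at most one $Q_f$. If $v\in\cM$, then $v\in Q_f$ for some marked $f$.
\item[(R2)] For each $i$, we have $u_i\sigma(v)=\sigma u_i(v)$, and $v\in B_i^*$ if and only if $u_i(v)\in B_i^*$.
\item[(R3)] If $v\in Q_f$, then $\tau(v)\in Q_{f'}$ for some $f'$ whose source is the target of $f$, and for each $i$:
\begin{itemize}
\item $v\in B_i$ and $\sigma^{-1}(v)\notin B_i$;
\item $u_i(v)=\sigma^{\Delta_i(f)}\tau(v)$;
\item $v\in B_i^*$ if $f$ requires counter $i$ to be zero;
\item $v\notin B_i^*$ if $\Delta_i(f)=-1$;
\item $\tau(v)\notin B_i^*$ if $\Delta_i(f)=1$.
\end{itemize}
\end{enumerate}
These split into conditions of types (a) and (b), and both requirements on a rule hold.

For part 1, number the transitions of the run by $t=0,\ldots,\ell-1$. Let $c_i(t)$ be counter $i$ just before transition $t$. On the vertex set $\mathbb Z_\ell\times\mathbb Z_{c_{\max}+2}$, let
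\begin{gather*}
\tau(t,j)=(t+1,j),\qquad\sigma(t,j)=(t,j+1),\\
u_i(t,j)=\big(t+1,\ j+c_i(t+1)-c_i(t)\big),
\end{gather*}
and $B_i=\{(t,j):0\le j\le c_i(t)\}$. Put $(t,0)$ in $Q_f$ if transition $t$ is $f$, and mark it if $f$ is marked. All conditions hold, except possibly (R3) at $(\ell-1,0)$.

For part 2, let $Q=\bigcup_fQ_f$. For any vertex define
\[
c_i(v)=\min\{j\ge0:\sigma^j(v)\in B_i^*\}.
\]
If $v\in Q$ is not bad, then $c_i(v)$ is finite, and $v,\sigma(v),\ldots,\sigma^{c_i(v)}(v)$ is a maximal interval of $B_i$ along $\sigma$. For fixed $i$, these intervals are disjoint. Call $v\in Q$ \emph{sound} if it is not bad and none of its $\nu$ intervals contains a bad vertex. At most $(\nu+1)b$ vertices are either bad or unsound members of $Q$.

Let $v\in Q_f$ be sound. Applying (R2) along the $i$th interval gives $c_i(u_i(v))=c_i(v)$. By (R3), the transition $f$ is legal at the counter values $c_i(v)$, and
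\[
c_i(\tau(v))=c_i(v)+\Delta_i(f).
\]
The permutation $\tau$ therefore splits the sound vertices into cycles and maximal paths, each of which spells out a run. The cycles contain no marks, since the machine is progressive. Each path is followed by an unsound vertex of $Q$, and different paths are followed by different vertices. So there are at most $(\nu+1)b$ paths. By (R1), all but $(\nu+1)b$ of the marks lie on these paths, at marked transitions.

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:oracle}}\label{app:main}

Counter machines can simulate any algorithm \cite{Minsky}. Given $e$, build a deterministic machine, with a counter $c$ and some work counters, that repeats the following loop.
\begin{enumerate}
\item Set all work counters to zero.
\item Run the enumeration of $\cW_e$ from its beginning until more than $c$ distinct elements have appeared. End with $c$ at its original value.
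\item Take the only marked transition, which increments $c$ and returns to step 1.
\end{enumerate}
Whatever the starting configuration, the machine follows this description after its first marked transition. From then on, $c$ increases by one between consecutive marked transitions, so the machine is progressive. Let $\cN_e$ be the network given by Lemma~\ref{lem:machine} and Theorem~\ref{thm:embed}, and let $R_e=m+\rho$. Statement 1 of Theorem~\ref{thm:main} follows from $g(\delta)\le\sqrt\delta$.

If $\cW_e$ is finite, every run has at most $|\cW_e|+1$ marked transitions. Part 2 of Lemma~\ref{lem:machine} then gives
\[
\mu(\fS)\le(\nu+1)(|\cW_e|+2)\,\beta(\fS)
\]
for every structure. By \eqref{eq:ratio} and Theorem~\ref{thm:embed}, $C'(0)<\infty$. If $\cW_e$ is infinite, part 1 gives structures with arbitrarily many marks and at most one bad vertex. By \eqref{eq:ratio}, $g(\delta)/\delta$ is unbounded. It is nonincreasing, so it tends to infinity as $\delta\to0$, and $C'(0)=\infty$. This proves statement 2, and with it $\Pi^0_2$-hardness.

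For membership, consider any rational diamond network, with input $X^n$ and MAC output $Y^n$, and any rational $\delta\ge0$ and $R$. We have $C(\delta)>R$ if and only if there are a blocklength $n$, a CF map with at most $2^{n\delta}$ values, relay maps, and a rational input distribution for which $I(X^n;Y^n)>nR$. Necessity follows from Fano's inequality, and sufficiency from an outer code. Each such strict inequality can be confirmed by a finite computation, so the relation $C(\delta)>R$ is computably enumerable. By \eqref{eq:slope}, $C'(0)=\infty$ if and only if for every integer $L$ there is a rational $\delta>0$ with $C(\delta)>C(0)+L\delta$. When $C(0)$ is given, this is a $\Pi^0_2$ statement.

Finally, the oracle of Corollary~\ref{cor:oracle} decides a computably enumerable relation, so it can be simulated with an oracle for halting. A $\Pi^0_2$-complete set is not decidable with such an oracle \cite{Soare}. In particular, neither that set nor its complement is computably enumerable.

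\section{Proof of Theorem~\ref{thm:weak}}\label{app:weak}

Let $\omega(c)$ be the least positive integer $u$ with $\phi(u)\ge(c+1)^2$. This function is computable, nondecreasing, and unbounded. Use the machine of Appendix~\ref{app:main}, but in step 2 compute $\omega(c)$ and count down from it. The machine is progressive and has runs with arbitrarily many marked transitions. As before, its network has $C'(0)=\infty$.

After the $j$th marked transition of any run we have $c\ge j$. So for every integer $\lambda\ge1$, a run of length $\ell$ has at most $\lambda+\ell/\omega(\lambda)$ marked transitions. By part 2 of Lemma~\ref{lem:machine}, every structure satisfies
\[
\mu\le(\nu+1)(\lambda+1)\beta+1/\omega(\lambda).
\]
Substituting into \eqref{eq:g} gives
\[
g(\delta)\le\tfrac14(\nu+1)(\lambda+1)\delta+\sqrt{\delta/\omega(\lambda)}.
\]
Take the least $\lambda\ge1$ with $\omega(\lambda)\ge1/\delta$. By Theorem~\ref{thm:embed}, $C(\delta)-C(0)=O(\lambda\delta)$. As $\delta\to0$ we have $\lambda\to\infty$, and $\omega(\lambda-1)<1/\delta$ gives $\phi(\lceil1/\delta\rceil)\ge\lambda^2$. The stated bound therefore holds for all sufficiently small $\delta$.

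\end{document}
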